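\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\xl}{\underline{x}}
\newcommand{\xu}{\overline{x}}
\newcommand{\laml}{\underline{\lambda}}
\newcommand{\lamu}{\overline{\lambda}}
\newcommand{\opt}[1]{\mathrm{MIN}(\mathrm{#1})}
\newcommand{\poly}{\mathrm{poly}}

\title{Bilevel Aggregator--Prosumer Pricing without Sign Conditions:\\ An Exact Convex Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
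An aggregator that sets personalized prices for prosumers in a Real-Time Market (RTM) faces a nonconvex bilevel problem. Shomalzadeh, Scherpen and Camlibel reduced it to a convex problem under three hypotheses on the prosumers' bounds. We give necessary and sufficient conditions for their reduction, and show that one of their hypotheses alone suffices to find a global optimum in $O(K\log K)$ operations per prosumer, where $K$ is the number of time-steps. We then drop all three hypotheses and admit price floors, price caps and laminar energy constraints, such as those of a storage device. A global optimum is assembled from the solutions of $2^{\tau}K^{O(w)}$ convex quadratic programs. Here $\tau$ counts the time-steps whose bounds exclude zero trade, and $w$ is the width of the constraint family, equal to one for storage. Both exponents are optimal up to constant factors under the Exponential Time Hypothesis. An additive approximation scheme covers arbitrary $\tau$ and $w$.
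\end{abstract}

\section{Introduction}
A household with renewable generation sells energy at some hours and buys it at others. Such a prosumer is too small for the wholesale market, so it trades through an aggregator. The aggregator announces prices, the prosumer reschedules its flexible demand in its own interest, and the aggregator settles the resulting exchange at wholesale prices. Choosing the prices is a bilevel optimization problem, and in a Real-Time Market (RTM) it has to be solved every few minutes.

The usual exact method turns the optimality conditions of the prosumer into a mixed-integer program \cite{zugno}. With storage, the resulting single-level problems are reported to be very demanding \cite{grimm}, and a related multi-period tariff problem is NP-hard \cite{kovacs}. Sequential convex approximation scales better, but it guarantees only stationary points \cite{rahimi}. Exact polynomial algorithms are known for other kinds of followers, who choose spanning trees in graphs of bounded treewidth \cite{cardinal}, indivisible storable goods \cite{berbeglia} or time slots \cite{bilenne}. Klimm, Lippke and Warode \cite{klimm} study a quadratic follower on a polymatroid and obtain both hardness results and polynomial cases. Their leader chooses one scalar, whereas an aggregator chooses a price for every time-step.

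The closest work is that of Shomalzadeh, Scherpen and Camlibel \cite{ssc}, which extends their static model \cite{ssc0}. Their prices are nonnegative and uncapped, and the net export $y$ of a prosumer has a fixed total and satisfies $\ell\le y\le u$. Their main theorem states that the minimizers of a certain convex problem are global minimizers of the bilevel problem if
\begin{equation}\label{hyp}
\ell\le 0,\qquad u\ge 0,\qquad u>r,
\end{equation}
where $r$ is the response to zero prices when the bounds $\ell,u$ are ignored. We know of no result that settles their problem when \eqref{hyp} fails. Their model also leaves out storage limits, and without a price cap it has no optimum for a net consumer.

This paper removes the hypotheses \eqref{hyp}, enlarges the model, and determines the computational cost of doing so. We first characterize the instances on which the convex problem of \cite{ssc} is exact (Theorem~\ref{thm:iff}). We then solve the problem of \cite{ssc} under $\ell\le0$ alone, in $O(K\log K)$ operations for $K$ time-steps (Theorem~\ref{thm:sweep}). Our main result, Theorem~\ref{thm:main}, needs none of \eqref{hyp} and allows price bounds and laminar energy constraints. It builds a global optimum from $2^\tau K^{O(w)}$ convex programs, where $\tau$ is the number of time-steps with $0\notin[\ell_k,u_k]$ and $w$ is the width of the constraint family. In particular, pricing for a storage device takes polynomial time. Theorem~\ref{thm:hard} shows that the problem of \cite{ssc} becomes NP-hard without $\ell\le 0$, and that both exponents have the right order under the Exponential Time Hypothesis (ETH). Theorem~\ref{thm:apx} gives near-optimal prices for all $\tau$ and $w$.

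Section~\ref{sec:ps} sets up the model. Section~\ref{sec:mr} proves the results, going from special cases to the general one, and interprets them for the market. Section~\ref{sec:con} concludes.

\subsection*{Notation}
Let $V=\{1,\dots,K\}$. For $y\in\R^K$ and $A\subseteq V$, we put $y(A)=\sum_{k\in A}y_k$. The indicator vector of $A$ is $\one_A$, and $\one=\one_V$. We write $t^+=\max\{t,0\}$ and $[t]_a^b=\min\{\max\{t,a\},b\}$ for $-\infty\le a\le b\le\infty$. Inequalities and positive parts of vectors are taken coordinate by coordinate. The set of global minimizers of a problem OP is $\opt{OP}$. In statements about running time, the data are rational and $L$ is their encoding length.

\section{Problem Statement}\label{sec:ps}
As in \cite{ssc}, prices are personalized and the aggregator's revenue is a sum over the prosumers. The problem therefore splits into one problem per prosumer, and we describe one of them.

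\subsection{Prosumer's Problem}
The prosumer has generation $s\in\R^K$, chooses its demand $h$ between bounds $\underline h$ and $\overline h$, and exports $y=s-h$. Thus $\ell\le y\le u$ with $\ell=s-\overline h$ and $u=s-\underline h$. A deviation from the preferred demand $h^0$ costs $\frac12(h-h^0)^TQ(h-h^0)$, where $Q=\mathrm{diag}(q)$ and $q\ge0$. Up to a constant, this equals $\frac12y^TQy+c^Ty$ with $c=Q(h^0-s)$. We allow arbitrary $c,\ell,u\in\R^K$.

The energy constraints are indexed by a \emph{laminar} family $\cA$ of nonempty subsets of $V$, which means that any two members are nested or disjoint. The feasible set is
\[
Y=\{y\in\R^K\mid \ell\le y\le u,\ \ a_A\le y(A)\le b_A\ \text{ for all }A\in\cA\},
\]
with real $a_A,b_A$. We assume that $Y\neq\emptyset$ and that the total is fixed: $V\in\cA$ and $a_V=b_V=D$. Given prices $x\in\R^K$, the prosumer solves
\[
\mathrm{LLP}:\qquad \min_{y\in Y}\ \tfrac12y^TQy+(c-x)^Ty .
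\]
Its marginal costs are $g_k(y_k)=q_ky_k+c_k$, and we write $g(y)=Qy+c$.

Two parameters govern our results. The \emph{width} $w$ is the largest number of pairwise disjoint members of $\cA$. The number of \emph{forced steps} is
\[
\tau=|\{k\in V\mid \ell_k>0\ \text{ or }\ u_k<0\}|.
\]
For example, state-of-charge limits constrain the sets $\{1,\dots,k\}$ and give $w=1$.

\subsection{Aggregator's Problem}
Let $p\in\R^K$ be the wholesale prices. Let $\xl\le\xu$ be price floors and caps, where $\xl_k=-\infty$ and $\xu_k=+\infty$ are allowed. The aggregator solves
\[
\mathrm{BLP}:\qquad \min_{x,y}\ \phi(x,y)=(x-p)^Ty\quad\text{subject to}\quad \xl\le x\le\xu,\quad y\in\opt{LLP}.
\]
The response $y$ is unique if $q>0$. Otherwise, ties are resolved in favor of the aggregator. We call BLP \emph{bounded} if $\phi$ is bounded below on its feasible set. This always holds for finite price bounds.

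The \emph{basic model} is the case $\cA=\{V\}$, $q>0$, $\xl=0$, $\xu=+\infty$. It is the model of \cite{ssc}, and the convex problem proposed there is
\[
\mathrm{CVX}:\qquad \min_{x,y}\ \phi(x,y)\quad\text{subject to}\quad x\ge0,\quad y\in Y,\quad x=g(y)+\lambda\one\ \text{ for some }\lambda\in\R .
\]
Eliminating $\lambda$ gives the constraint $y=Mx+r$ of \cite{ssc}, in which $r$ is determined by $r(V)=D$ and $g_1(r_1)=\dots=g_K(r_K)$. Theorem~4 of \cite{ssc} states that \eqref{hyp} implies $\opt{CVX}\subseteq\opt{BLP}$.

\section{Main Results}\label{sec:mr}
All proofs use the following form of the KKT conditions. A point $y\in Y$ solves LLP if and only if
\begin{equation}\label{kkt}
x=g(y)+\sum_{A\in\cA}\theta_A\one_A+\delta
\end{equation}
for multipliers $\theta_A$ and $\delta_k$ that are positive only if the corresponding upper bound is attained, and negative only if the corresponding lower bound is attained.

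The family $\cA$ is a tree with root $V$ and at most $2K-1$ nodes. The parent $\pi(A)$ of $A\ne V$ is the smallest member strictly containing $A$. Let $A(k)$ be the smallest member containing $k$, and put $\lambda_A=\sum_{B\supseteq A}\theta_B$. Among the scalar triples $(x,y,\lambda)$ with $\xl_k\le x\le\xu_k$ and $\ell_k\le y\le u_k$, define the polyhedra
\[
T_k^0=\{x=g_k(y)+\lambda\},\quad T_k^+=\{y=u_k,\ x\ge g_k(y)+\lambda\},\quad T_k^-=\{y=\ell_k,\ x\le g_k(y)+\lambda\},
\]
and let $T_k$ be their union. Then BLP amounts to minimizing $\phi$ over the set $S$ of all $(x,y,\lambda)$ with $y\in Y$ and
\begin{gather}
(x_k,y_k,\lambda_{A(k)})\in T_k\qquad(k\in V),\label{step}\\
\lambda_A>\lambda_{\pi(A)}\Rightarrow y(A)=b_A,\qquad \lambda_A<\lambda_{\pi(A)}\Rightarrow y(A)=a_A\qquad(A\in\cA\setminus\{V\}).\label{jump}
\end{gather}
If $\cA=\{V\}$, then $\lambda$ is a scalar and \eqref{jump} is void.

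\subsection{Exactness of CVX}
This subsection concerns the basic model. For $y\in Y$, let $J(y)$ be the set of indices $k$ that minimize $g_k(y_k)$.

\begin{theorem}\label{thm:iff}
In the basic model, $\emptyset\neq\opt{CVX}\subseteq\opt{BLP}$ holds for every $p\in\R^K$ if and only if the following three conditions hold:
\begin{itemize}
\item[(i)] $D\ge\ell^+(V)$, and there are no $y\in Y$ and $k\in V$ with $y_k=u_k<0$;
\item[(ii)] if $y\in Y$ and $y_k=\ell_k>0$, then $k\in J(y)$;
\item[(iii)] if $y\in Y$ and $y_k=u_k$ for all $k\in J(y)$, then $y(J(y))\ge D$.
\end{itemize}
\end{theorem}

We first show that (i) is exactly the condition for BLP to have a solution.

\begin{lemma}\label{lem:bdd}
In the basic model, BLP is bounded if and only if (i) holds. In that case, replacing $u$ by $u^+$ does not change $Y$, and BLP has a minimizer with $x\le2G\one$, where $G=\max\{|g_k(y_k)|: k\in V,\ y\in Y\}$.
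\end{lemma}
\begin{proof}
Every $y\in Y$ is the response to $g(y)+\lambda\one$, which is nonnegative for large $\lambda$. If $y_k=u_k<0$, raising $x_k$ preserves the response and drives $\phi$ to $-\infty$. Suppose from now on that no negative upper bound is attained on $Y$. Then replacing $u$ by $u^+$ adds no point to $Y$, since a segment from $Y$ to a new point would leave $Y$ where such a bound is attained.

Let $P=\{k\mid\ell_k>0\}$. If $D<\ell(P)$, then $\ell(V\setminus P)\le D-\ell(P)<0\le u^+(V\setminus P)$, so some $y\in Y$ equals $\ell$ on $P$. For large $\lambda$, it is the response to the prices $x_k=0$ on $P$ and $x_k=g_k(y_k)+\lambda$ elsewhere. The objective is a constant plus $\lambda(D-\ell(P))$, so BLP is unbounded.

Now assume (i), and let $(x,y,\lambda)\in S$. If $t=\lambda-G>0$, replace $\lambda$ by $G$ and $x$ by $(x-t\one)^+$. The new point lies in $S$. Indeed, $x_k-g_k(y_k)-\lambda$ is unchanged if $x_k\ge t$. If $x_k<t$, then $x_k<g_k(y_k)+\lambda$, so $y_k=\ell_k$, and the new price $0$ is at most $g_k(y_k)+G$. The objective changes by
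\[
-tD+\sum_k(t-x_k)^+y_k\le-t\,(D-\ell^+(V))\le0.
\]
Once $\lambda\le G$, a price $x_k>2G$ implies $y_k=u_k\ge0$, and it can be lowered to $2G$ at no loss. It thus suffices to minimize over the feasible pairs with $x\le 2G\one$, which form a compact set.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
By Lemma~\ref{lem:bdd}, both sides of the equivalence imply (i), so we assume it. Since $D\ge0$, a best price for $y$ in CVX is $x^\circ(y)=g(y)-\min_kg_k(y_k)\,\one$. It vanishes exactly on $J(y)$. The payment
\[
\psi(y)=x^\circ(y)^Ty=g(y)^Ty+D\max_k(-g_k(y_k))
\]
is finite and convex on $\R^K$. Hence CVX always has a minimizer, and for each $y\in Y$ the pair $(x^\circ(y),y)$ is one when $p$ is a subgradient of $\psi$ at $y$. So the inclusion holds for all $p$ if and only if, for every $y\in Y$, the price $x^\circ(y)$ minimizes $x^Ty$ among the prices $x\ge0$ with response $y$.

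Fix $y$ and write $J=J(y)$. These prices are the vectors $x^\circ(y)+t\one+\delta\ge0$ with $t\in\R$ and $\delta$ as in \eqref{kkt}. Their payment is $\psi(y)+tD+\delta^Ty$. If (ii) fails at $y$ and $k$, take $t=0$ and $\delta=-\varepsilon\one_{\{k\}}$. If (iii) fails at $y$, take $t=-\varepsilon$ and $\delta=\varepsilon\one_J$. For small $\varepsilon>0$, either choice is feasible and lowers the payment.

Conversely, assume (ii) and (iii). By (i) and (ii), $\delta_ky_k<0$ is possible only if $y_k=\ell_k>0$ and $k\in J$. Moreover, $\delta_k\ge-t$ on $J$. If $t\ge0$, this gives $tD+\delta^Ty\ge t(D-\ell^+(V))\ge0$. If $t<0$, then $\delta_k>0$ and $y_k=u_k\ge0$ on $J$, so $tD+\delta^Ty\ge-t(y(J)-D)\ge0$ by (iii).
\end{proof}

\begin{remark}
Theorem~\ref{thm:iff} contains \cite[Theorem~4]{ssc}, even with $u\ge r$ in place of $u>r$. If $D<0$, then CVX has no minimizer. If $D\ge0$ and $\ell\le0\le u$, then (i) and (ii) hold. If also $u\ge r$, the premise of (iii) gives $\min_kg_k(y_k)\ge g_1(r_1)$. Hence $y\ge r$, so $y=r$ and $J(y)=V$.

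The condition $\ell\le0\le u$ alone does not make CVX exact. For $q=(1,1)$, $c=(-2,0)$, $\ell=p=0$, $u=(1,2)$ and $D=2$, the value of BLP is $0$ and that of CVX is $\min_{0\le t\le1}2(2-t)^2=2$.
\end{remark}

\subsection{Bounds on $x$}
We now admit arbitrary price bounds and drop the hypothesis on $r$. For $q>0$ and $\lambda,\eta\in\R$, define
\begin{equation}\label{formula}
\xi_k=\Big[\frac{p_k+c_k}2+\lambda+\eta\Big]_{\xl_k}^{\xu_k},\qquad
y_k=\Big[\frac{\xi_k-c_k-\lambda}{q_k}\Big]_{\ell_k}^{u_k},\qquad
x_k=\big[g_k(y_k)+\lambda\big]_{\xl_k}^{\xu_k}.
\end{equation}

\begin{theorem}\label{thm:sweep}
Suppose that $\cA=\{V\}$, $q>0$ and $\ell\le0\le u$. With $O(K\log K)$ arithmetic operations and comparisons, one can either detect that BLP is unbounded or find $\lambda,\eta$ for which \eqref{formula} is a global minimizer. The basic model can be solved within the same bound under the sole hypothesis $\ell\le0$.
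\end{theorem}

The proof rests on two lemmas. The first holds for all data with $q\ge0$. Its part (a) is the price adjustment of \cite[Lemmas~2 and~3]{ssc}. Part (b) adds that the outcome of the adjustment is decided by the position of $\lambda$ relative to
\[
\laml_k=\xl_k-g_k(u_k)\qquad\text{and}\qquad\lamu_k=\xu_k-g_k(\ell_k)\ \ge\ \laml_k .
\]

\begin{lemma}\label{lem:step}
Let $(x,y,\lambda)\in T_k$ and $\hat x=[g_k(y)+\lambda]_{\xl_k}^{\xu_k}$.
\begin{itemize}
\item[(a)] We have $(\hat x,y,\lambda)\in T_k$. Moreover, $\hat xy\le xy$, except possibly if $u_k<0$ and $(x,y,\lambda)\in T_k^+$, or if $\ell_k>0$ and $(x,y,\lambda)\in T_k^-$.
\item[(b)] If $\lambda<\laml_k$, then $(x,y,\lambda)\in T_k^+$. If $\lambda>\lamu_k$, then $(x,y,\lambda)\in T_k^-$. Otherwise $(\hat x,y,\lambda)\in T_k^0$.
\end{itemize}
\end{lemma}
\begin{proof}
The number $\hat x$ lies between $x$ and $g_k(y)+\lambda$, which gives $(\hat x,y,\lambda)\in T_k$. If $\hat x<x$, the original triple lies in $T_k^+$ and $y=u_k$. If $\hat x>x$, it lies in $T_k^-$ and $y=\ell_k$. This proves (a).

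If $\lambda<\laml_k$, then $g_k(y)+\lambda<\xl_k\le x$, so the triple lies in $T_k^+$. The case $\lambda>\lamu_k$ is symmetric. Let $\laml_k\le\lambda\le\lamu_k$. If $g_k(y)+\lambda<x$, then $y=u_k$, so $\xl_k\le g_k(y)+\lambda<x\le \xu_k$. The case $g_k(y)+\lambda>x$ is symmetric. Hence $\hat x=g_k(y)+\lambda$.
\end{proof}

Let $F(\lambda,\eta)$ be the sum of the numbers $y_k$ in \eqref{formula}. It is continuous, nonincreasing in $\lambda$ and nondecreasing in $\eta$.

\begin{lemma}\label{lem:fixed}
Let $\cA=\{V\}$, $q>0$ and $\ell\le0\le u$. Then $S$ has a point with multiplier $\lambda$ if and only if $F(\lambda,\eta)=D$ for some $\eta$. For every such $\eta$, \eqref{formula} minimizes $\phi$ among the points of $S$ with multiplier $\lambda$.
\end{lemma}
\begin{proof}
Fix $\lambda$ and let $R_k(t)=[(t-c_k-\lambda)/q_k]_{\ell_k}^{u_k}$. Condition \eqref{step} says that $\xl_k\le x_k\le\xu_k$ and $y_k=R_k(x_k)$. So $y_k$ ranges over a compact interval $Y_k\subseteq[\ell_k,u_k]$. By Lemma~\ref{lem:step}(a), a best price for $y_k\in Y_k$ is $[g_k(y_k)+\lambda]_{\xl_k}^{\xu_k}$. By Lemma~\ref{lem:step}(b), either this price equals $g_k(y_k)+\lambda$ on all of $Y_k$, or $Y_k$ is a single point. Hence, for $y\in\prod_kY_k$ with $y(V)=D$, the objective at the best prices differs by a constant from
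\[
\sum_k\big(g_k(y_k)-p_k-2\eta\big)y_k .
\]
The $k$th term is minimized over $Y_k$ at the point nearest to $((p_k-c_k)/2+\eta)/q_k$. Since $R_k$ is monotone, this point is $R_k(\xi_k)$, which is the value in \eqref{formula}. Finally, as $\eta$ runs through $\R$, the sum of these points takes every value in $Y_1+\dots+Y_K$.
\end{proof}

By Lemma~\ref{lem:fixed}, it is enough to search along a path in $\{F=D\}$ that visits every feasible $\lambda$. We construct one by a two-parameter version of the breakpoint method for quadratic knapsack problems \cite{helgason}.

\begin{proof}[Proof of Theorem~\ref{thm:sweep}]
For each $k$, consider the at most eight lines
\[
\lambda+\eta=z-\frac{p_k+c_k}2,\qquad\lambda=z-g_k(e),\qquad\eta=q_ke-\frac{p_k-c_k}2,
\]
where $z\in\{\xl_k,\xu_k\}$ is finite and $e\in\{\ell_k,u_k\}$. The position of $(\lambda,\eta)$ relative to these lines decides all three truncations in \eqref{formula}. So $F$ is affine and $\phi$ is quadratic on each closed cell of the arrangement of all the lines. We call the right-hand sides the \emph{thresholds} of $\lambda+\eta$, $\lambda$ and $\eta$, and sort them into three lists.

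The function $\lambda\mapsto F(\lambda,-\lambda)$ is piecewise affine with at most $2K$ breakpoints, and it decreases from $u(V)$ to $\ell(V)$. Sorting its breakpoints yields $\lambda_0$ with $F(\lambda_0,-\lambda_0)=D$. The path starts at this point.

At the current point $(\lambda,\eta)$, take the cell that contains $(\lambda+\varepsilon,\eta+\varepsilon')$ for all small $\varepsilon,\varepsilon'>0$. On this cell $F$ has a gradient $(-\alpha_1,\alpha_2)$ with $\alpha_1,\alpha_2\ge0$. Move in the direction $(\alpha_2,\alpha_1)$, or in the direction $(1,0)$ if both vanish, until one of $\lambda$, $\eta$, $\lambda+\eta$ reaches a threshold above its current value. Then repeat. The equality $F=D$ is preserved. The three quantities never decrease, so the path consists of at most $8K$ segments and a final ray.

If the ray is not vertical, the path visits every $\lambda\ge\lambda_0$. Suppose it is vertical and starts at $(\lambda_1,\eta_1)$. Then $\alpha_2=0<\alpha_1$, and no threshold of $\eta$ or $\lambda+\eta$ remains. So $F=D-\alpha_1(\lambda-\lambda_1)$ on $[\lambda_1,\lambda_1+\varepsilon]\times[\eta_1,\infty)$ for some $\varepsilon>0$. By monotonicity, $F(\lambda,\eta)<D$ for all $\lambda>\lambda_1$ and all $\eta$, and no such $\lambda$ is feasible. The same construction with all directions reversed covers $\lambda\le\lambda_0$.

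Passing a line changes the formulas for one index $k$. The coefficients of $F$ and $\phi$ are therefore updated in $O(1)$ operations per line. On each segment or ray, $\phi$ is a polynomial of degree at most two in one variable, and it is minimized or found unbounded in $O(1)$ operations. By Lemma~\ref{lem:fixed}, the best of these outcomes solves BLP.

In the basic model with $\ell\le0$, first test (i). This takes $O(K)$ operations, since $u_k$ is attained on $Y$ exactly when $u_k+\ell(V)-\ell_k\le D$. By Lemma~\ref{lem:bdd}, either BLP is unbounded or we may replace $u$ by $u^+$ and proceed as above.
\end{proof}

\subsection{General Case}
We return to an arbitrary laminar family, arbitrary price bounds and $q\ge0$. No sign condition is imposed on $\ell$, $u$, $a_A$ or $b_A$.

\begin{theorem}\label{thm:main}
Suppose that BLP is bounded. There is an explicit list of at most
\[
2^\tau(2K+1)(4K)^{w+1}
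\]
convex quadratic programs, each in at most $2K+1$ variables, with the following property. Choose an arbitrary minimizer of each program that has one. Then some global minimizer of BLP is a concatenation of chosen minimizers. Such a global minimizer can be computed exactly in total time $2^\tau(4K)^{w}\poly(L)$.
\end{theorem}

We use two classical facts. A quadratic function that is bounded below on a nonempty polyhedron attains its minimum there \cite{frankwolfe}. For a rational convex quadratic program, one can decide in polynomial time whether a minimizer exists and, if so, compute one exactly \cite{kozlov}.

The plan is to cut the tree $\cA$ wherever the multiplier changes. Cutting at tight inventory constraints is familiar from lot sizing \cite{florianklein} and from single-level storage control \cite{cruise}. In the bilevel problem, the multipliers are decision variables of the aggregator, and \eqref{jump} couples those of neighboring pieces. The main step is to show that the pieces can nevertheless be optimized in isolation.

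Define the set of \emph{modes} $\Sigma_k(\lambda)$ to be $\{+\}$ if $\lambda<\laml_k$ and $\{-\}$ if $\lambda>\lamu_k$. For the remaining $\lambda$, it is $\{0,+\}$ if $u_k<0$, it is $\{0,-\}$ if $\ell_k>0$, and it is $\{0\}$ otherwise. By Lemma~\ref{lem:step}, every $(x,y,\lambda)\in T_k$ can be moved into $T_k^{\sigma_k}$ for some $\sigma_k\in\Sigma_k(\lambda)$ by changing only $x$ and without increasing $xy$. Put
\[
\Sigma=\bigcup_{\lambda\in\R}\ \prod_{k\in V}\Sigma_k(\lambda).
\]
As $\lambda$ increases, each factor changes at most twice. Hence $|\Sigma|\le2^\tau(2K+1)$.

\begin{definition}
A \emph{block} $\beta=(A,\cE,v,\sigma)$ consists of a \emph{top} $A\in\cA$, a possibly empty family $\cE\subseteq\cA$ of pairwise disjoint proper subsets of $A$ called \emph{exits}, a value $v_B\in\{a_B,b_B\}$ for each $B\in\{A\}\cup\cE$, and a pattern $\sigma\in\Sigma$. Its set of steps is $I=A\setminus\bigcup\cE$. Its set of nodes $\cZ$ consists of the members of $\cA$ that are contained in $A$ and in no exit.
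\end{definition}

Note that $k\in I$ if and only if $A(k)\in\cZ$. There are fewer than $4K$ pairs $(B,v_B)$, and $|\cE|\le w$. So there are at most $(4K)^{w+1}|\Sigma|$ blocks. To each block we attach a program in the variables $x_k,y_k$ ($k\in I$) and one scalar $\lambda$:
\begin{alignat*}{2}
\mathrm{CVX}_\beta:\qquad&\min\quad&&\sum_{k\in I}(x_k-p_k)y_k\\
&\text{subject to}\quad&&(x_k,y_k,\lambda)\in T_k^{\sigma_k}\qquad(k\in I),\\
&&&a_C\le y(C\cap I)+\sum_{B\in\cE,\ B\subseteq C}v_B\le b_C\qquad(C\in\cZ),\\
&&&y(I)=v_A-\sum_{B\in\cE}v_B .
\end{alignat*}

\begin{lemma}\label{lem:convex}
The feasible set of $\mathrm{CVX}_\beta$ is a polyhedron, on which the objective agrees with a convex quadratic function.
\end{lemma}
\begin{proof}
All constraints are linear. Let $e_k$ be $u_k$, $\ell_k$ or $0$ according as $\sigma_k$ is $+$, $-$ or $0$. On $T_k^{\sigma_k}$ we have $(x_k-g_k(y_k)-\lambda)(y_k-e_k)=0$. So at feasible points the objective equals
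\[
\sum_{k\in I}\Big(q_ky_k^2+(c_k-p_k)y_k+e_k\big(x_k-g_k(y_k)-\lambda\big)\Big)+\lambda\Big(v_A-\sum_{B\in\cE}v_B\Big).\qedhere
\]
\end{proof}

Removing a price--quantity product by complementarity is a standard device \cite{ruiz}. We always understand $\mathrm{CVX}_\beta$ with this convex objective.

An \emph{assembly} is a collection of blocks, each equipped with a feasible point of its program, that is built as follows. Start with one block whose top is $V$. For each exit $B$ of a block $\beta$ already taken, take one block $\beta'$ with top $B$ and the same value $v_B$, such that the multipliers $\lambda$ of $\beta$ and $\lambda'$ of $\beta'$ satisfy
\begin{equation}\label{compat}
\lambda'>\lambda\Rightarrow v_B=b_B,\qquad\lambda'<\lambda\Rightarrow v_B=a_B.
\end{equation}
The step sets of an assembly partition $V$, and its node sets partition $\cA$. Concatenate its points, and give each node the multiplier of its block. By induction from the leaves, $y(B)=v_B$ for every top $B$. The block constraints then give $y\in Y$ and \eqref{step}, while \eqref{compat} gives \eqref{jump}. Thus every assembly defines a point of $S$, at which $\phi$ is the sum of the block objectives.

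\begin{lemma}\label{lem:exchange}
Suppose that BLP is bounded, and fix a minimizer $z_\beta$ of every program $\mathrm{CVX}_\beta$ that has one. Then some assembly that uses only the points $z_\beta$ defines a global minimizer of BLP.
\end{lemma}
\begin{proof}
Each condition \eqref{step} or \eqref{jump} describes a union of three polyhedra. So $S$ is a finite union of polyhedra, and $\phi$ attains its minimum on $S$. Call $A\neq V$ a \emph{jump} if $\lambda_A\ne\lambda_{\pi(A)}$, and choose a minimizer with as few jumps as possible.

Delete the tree edge above every jump. The multiplier is constant on each remaining component, and $y(B)\in\{a_B,b_B\}$ if $B$ is a jump or $B=V$. Adjust the prices by Lemma~\ref{lem:step}, so that the mode of each step $k$ belongs to $\Sigma_k(\lambda_{A(k)})$. This preserves optimality and the jumps. Every component is now the node set of a block, whose exits are the jumps directly below it. The minimizer is thus defined by an assembly.

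Let $\beta$ be one of its blocks, with point $z$. Let $z'$ be any feasible point of $\mathrm{CVX}_\beta$ whose objective is at most that of $z$. Replace $z$ by $(1-t)z+tz'$ for $t\in[0,1]$, and leave the other blocks unchanged. By Lemma~\ref{lem:convex}, this point is feasible for $\mathrm{CVX}_\beta$ and no worse than $z$. Only \eqref{compat} could fail, at the top or at an exit of $\beta$.

The multiplier differences at these places are affine in $t$ and nonzero at $t=0$. Suppose one of them vanishes in $(0,1]$, and take the first $t$ at which this happens. No difference has changed sign yet, so \eqref{compat} still holds. We obtain a minimizer with fewer jumps, which is impossible. Hence all the signs are preserved up to $t=1$, and $z'$ can replace $z$ in the assembly.

By global optimality, $z'$ is not strictly better than $z$. So $z$ minimizes $\mathrm{CVX}_\beta$, the point $z_\beta$ exists, and we may take $z'=z_\beta$. The result is a minimizer with the same jumps and the same blocks. Repeat the argument for each block in turn.
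\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The list consists of the programs $\mathrm{CVX}_\beta$, and Lemmas~\ref{lem:convex} and~\ref{lem:exchange} give its stated properties. For the algorithm, solve all of them and discard those without a minimizer. Let $f_\beta$ and $\lambda_\beta$ be the objective value and the multiplier of $z_\beta$. In order of increasing size of the top, compute
\begin{equation}\label{dp}
W(\beta)=f_\beta+\sum_{B\in\cE}\ \min_{\beta'}W(\beta').
\end{equation}
Here $\beta'$ ranges over the blocks with top $B$ and the same value $v_B$ for which $\lambda_\beta,\lambda_{\beta'}$ satisfy \eqref{compat}, and $\min\emptyset=+\infty$. The choices below different exits are independent. Hence the least $W(\beta)$ over the blocks with top $V$ is the least value of an assembly of the points $z_\beta$. By Lemma~\ref{lem:exchange}, this is the optimal value of BLP, and backtracking gives a minimizer.

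For fixed $(B,v_B)$, condition \eqref{compat} either is void or confines $\lambda_{\beta'}$ to a half-line. Sort the blocks with this top and value by $\lambda_{\beta'}$, and store the prefix and suffix minima of $W$. Each minimum in \eqref{dp} then takes one binary search. Every finite $W(\beta)$ is a sum of fewer than $2K$ rationals of polynomial length. The total time is therefore the number of blocks times $\poly(L)$.
\end{proof}

\subsection{On the Parameters $\tau$ and $w$}
The next theorem shows that both exponential factors in Theorem~\ref{thm:main} are needed. ETH is the conjecture that, for some $\gamma>0$, 3-SAT with $n$ variables cannot be solved in time $O(2^{\gamma n})$.

\begin{theorem}\label{thm:hard}
Deciding whether the optimal value of a bounded BLP is at most a given rational is NP-hard in each of the following classes:
\begin{itemize}
\item[(a)] the basic model with $q=\one$, $u\ge0$ and $u>r$;
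\item[(b)] the general model with $\tau=0$, $q>0$ and finite price bounds.
\end{itemize}
Under ETH, there is $\gamma>0$ such that class (a) cannot be decided in time $2^{\gamma\tau}\poly(L)$ and, for each fixed $w\ge1/\gamma$, the instances of width $w$ in class (b) cannot be decided in time $O(L^{\gamma w})$.
\end{theorem}

Both reductions start from the NP-complete Subset Sum problem: given positive integers $m_1,\dots,m_N$ with sum $\Gamma$ and an integer $1\le\mu\le\Gamma$, does some subset have sum $\mu$? In (a), a positive lower bound acts like a setup cost in lot sizing \cite{flr}. In (b), we split the numbers into groups and list the subset sums of each group, as in \cite{horowitz}. A different construction that encodes lists of subset sums in a quadratic follower appears in \cite{klimm}.

\begin{proof}
\emph{Class (a).} Use the steps $0,1,\dots,N$ and $q=\one$. Put
\[
\ell_0=0,\quad r_0=\mu,\quad \ell_k=r_k=m_k^2/\mu\ \ (k\ge1),\quad u=\ell+(\mu+1)\one,\quad c=-r,\quad D=r(V),
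\]
and let $p_0=-(D+1)$ and $p_k=\mu+\ell_k+2m_k$ for $k\ge1$. The instance is bounded, because $x,y\ge0$.

Let $(x,y,\lambda)\in S$. Put $t_k=y_k-\ell_k\ge0$ for $k\ge1$, and $P=\{k\ge1\mid t_k>0\}$. Then $y_0+\sum_kt_k=\mu$, so no upper bound is attained. From $0\le x_0\le y_0-\mu+\lambda$ we get $x_k=t_k+\lambda\ge t_k+\mu-y_0$ for $k\in P$. Since $(t_k+\mu)(t_k+\ell_k)=(t_k-m_k)^2+p_kt_k$ and $y(P)\le D$, it follows that
\[
x^Ty\ge\sum_{k\in P}\big((t_k-m_k)^2+p_kt_k\big)-Dy_0,\qquad\text{so}\qquad\phi(x,y)+p^T\ell\ge y_0+\sum_{k\in P}(t_k-m_k)^2 .
\]
Thus $\phi\le-p^T\ell$ forces $\sum_{k\in P}m_k=\mu$. Conversely, let $P$ be a set with this sum. Take $\lambda=\mu$, take $(x_k,y_k)=(m_k+\mu,\ell_k+m_k)$ on $P$, and take $(x_k,y_k)=(0,\ell_k)$ elsewhere. This point lies in $S$ and has $\phi=-p^T\ell$. The instance has $\tau=N$.

\emph{Class (b).} Split the numbers into $w$ nonempty groups of size at most $\lceil N/w\rceil$. Let $0=\omega_{j0}<\dots<\omega_{jn_j}$ be the distinct subset sums of group $j$, and let $d_{ji}=\omega_{ji}-\omega_{j,i-1}$ for $i\ge1$. The $d_{ji}$ add up to $\Gamma$. Put $H=\Gamma+1$ and $\kappa=H^{-3}$. The steps are $0$ and the pairs $(j,i)$ with $0\le i\le n_j$. They have $c=0$, bounds $-H\le y_k\le H$, and the following data:
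\[
\begin{array}{c|ccc}
\text{step}&q_k&p_k&[\xl_k,\xu_k]\\\hline
0&1&2\mu&\{0\}\\
(j,0)&\kappa&-4&\{0\}\\
(j,i),\ i\ge1&1/d_{ji}&-2&[-H,H]
\end{array}
\]
The family $\cA$ consists of $V$, with $D=0$, and of the sets $A_{ji}=\{(j,0),\dots,(j,i)\}$, with $-H\le y(A_{ji})\le0$. Its width is $w$, and $\tau=0$.

Let $(x,y)$ be feasible. For each $j$ there is an $i_j$ with $y(A_{ji_j})=0$. Otherwise $y_{j0}<0\le y_0$, and moving a small amount from $y_0$ to $y_{j0}$ would stay in $Y$ and change the prosumer's objective at the rate $\kappa y_{j0}-y_0<0$. Also, $0\in Y$, so optimality in LLP gives $x^Ty\ge y^TQy$. Let $e_{ji}=d_{ji}$ for $1\le i\le i_j$ and $e_{ji}=-d_{ji}$ for $i>i_j$. Substituting $y_{j0}=-\sum_{i=1}^{i_j}y_{ji}$ in $p^Ty$ and completing squares, we obtain
\begin{equation}\label{squares}
\phi(x,y)+\mu^2+\Gamma\ \ge\ (y_0-\mu)^2+\sum_j\sum_{i\ge1}\frac{(y_{ji}-e_{ji})^2}{d_{ji}}+\kappa\sum_jy_{j0}^2 .
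\end{equation}
The number $\rho=\sum_j(\omega_{jn_j}-\omega_{ji_j})$ is a subset sum, as one sees by taking complements within the groups. Since $y(V)=0$,
\[
\rho-\mu=(y_0-\mu)+\sum_j\sum_{i>i_j}(y_{ji}-e_{ji}).
\]
By the Cauchy--Schwarz inequality, the right-hand side of \eqref{squares} is at least $(\rho-\mu)^2/H$. If no subset has sum $\mu$, it is therefore at least $1/H$.

If some subset has sum $\mu$, choose the $i_j$ so that $\rho=\mu$. Set $y_0=\mu$, $y_{j0}=-\omega_{ji_j}$ and $y_{ji}=e_{ji}$. Then $y(A_{ji})=-|\omega_{ji}-\omega_{ji_j}|$ and $y\in Y$. Give the sets $A_{ji}$ with $i\le i_j$ the multiplier $\kappa\omega_{ji_j}$, give all other members the multiplier $-\mu$, and put $x_k=q_ky_k+\lambda_{A(k)}$. These prices respect their bounds. The multiplier changes only at the sets $A_{ji_j}$, where it exceeds that of the parent and $y(A_{ji_j})=0$. So the point lies in $S$, and $x^Ty=y^TQy$. Hence \eqref{squares} is an equality, with value at most $\kappa\Gamma^2<1/H$. The threshold $\kappa\Gamma^2-\mu^2-\Gamma$ thus separates the two cases. For $w=N$ the reduction is polynomial.

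\emph{Bounds under ETH.} By the sparsification lemma \cite{ipz}, ETH also excludes algorithms for 3-SAT that are subexponential in the number of variables plus clauses. The standard reduction to Subset Sum \cite[Section~34.5.5]{clrs} uses two integers per variable and per clause. So under ETH there is $\gamma>0$ such that Subset Sum with input length $L_0$ cannot be solved in time $2^{2\gamma N}\poly(L_0)$. The claim for (a) follows from $\tau=N$. In (b) we have $K\le1+w2^{\lceil N/w\rceil}$. For fixed $w$, the length $L$ and the construction time are thus at most $2^{2N/w}\poly(L_0)$. If $w\ge1/\gamma$, an $O(L^{\gamma w})$ algorithm would solve Subset Sum in time $2^{2\gamma N}\poly(L_0)$.
\end{proof}

These reductions need large numbers or high accuracy. For data of moderate size, near-optimal prices can be found for every $\tau$ and $w$. The proof discretizes the conditions \eqref{step}--\eqref{jump} along the tree, in the spirit of \cite{bienstock}, and then uses strong convexity to recover an exactly feasible point.

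\begin{theorem}\label{thm:apx}
Suppose that $q>0$, and that either all price bounds are finite or BLP is a bounded instance of the basic model. Let the integer $H$ bound the absolute values of all $q_k,1/q_k,c_k,p_k,\ell_k,u_k$ and of the finite price bounds. For rational $\varepsilon\in(0,1)$, a feasible point of BLP whose value is within $\varepsilon$ of the optimum can be computed in time polynomial in $L$, $H$ and $1/\varepsilon$.
\end{theorem}
\begin{proof}
In the basic model, impose the cap $4H^2$, which is harmless by Lemma~\ref{lem:bdd}, and enlarge $H$. So assume finite price bounds. Then $|x_k-g_k(y_k)|\le3H^2$ on $S$. Truncating all $\lambda_A$ to $[-3H^2,3H^2]$ therefore preserves \eqref{step} and \eqref{jump}, and we consider only such multipliers. They satisfy $|\theta_A|\le6H^2$.

Let $\Delta=\lceil25K^2H^3/\varepsilon\rceil^{-2}$. A \emph{candidate} consists of prices $x_k\in(\xl_k+\Delta\Z)\cap[\xl_k,\xu_k]$ and multipliers $\lambda_A\in\Delta\Z\cap[-3H^2,3H^2]$. Put $z_k=[(x_k-c_k-\lambda_{A(k)})/q_k]_{\ell_k}^{u_k}$, and let $\tilde z_k$ be $z_k$ rounded down to $\Delta\Z$. Call the candidate \emph{admissible} if $\tilde z$ satisfies the bounds $a_A,b_A$ and the equalities required by \eqref{jump}, each up to an error of $3KH\Delta$.

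An admissible candidate that minimizes $\phi(x,z)$ is found by dynamic programming from the leaves of $\cA$. The state at $A$ is $(\lambda_A,\tilde z(A))$. The children of $A$ and the steps with $A(k)=A$ are added one at a time, keeping the least cost for each partial sum. The number of states is polynomial in $K$, $H$ and $1/\Delta$.

Take an optimal $(x^*,y^*,\lambda^*)$, with value $\phi^*$, and round $x^*$ and $\lambda^*$ down to the grids. This creates no new strict inequality between multipliers, and it gives $|z_k-y_k^*|\le2H\Delta$. The resulting candidate is thus admissible. So the best admissible candidate satisfies $\phi(x,z)\le\phi^*+5KH^2\Delta$.

We output its prices $x$ and their exact response $y$, which has multipliers $\theta',\delta'$ in \eqref{kkt}. The vector $z$ satisfies the equation \eqref{kkt} too, with the $\theta$ of the candidate and some $\delta$. The sign conditions on $\delta$ hold exactly at $z$, and all conditions on the sums $z(A)$ hold up to $4KH\Delta$. Subtracting the two equations gives
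\[
(z-y)^TQ(z-y)=\sum_{A\in\cA}(\theta'_A-\theta_A)\big(z(A)-y(A)\big)+(\delta'-\delta)^T(z-y).
\]
By the sign conditions, the last term is nonpositive and the term of $A$ is at most $(|\theta_A|+|\theta_A'|)\,4KH\Delta$. The right-hand side is therefore at most $96K^2H^3\Delta$, so $|z_k-y_k|\le10KH^2\sqrt\Delta$ for all $k$. Hence
\[
\phi(x,y)\le\phi^*+5KH^2\Delta+20K^2H^3\sqrt\Delta\le\phi^*+\varepsilon.\qedhere
\]
\end{proof}

\subsection{Interpretation of the Results for RTM}
\emph{Net consumers.} The number $D$ is total generation minus total demand. By Lemma~\ref{lem:bdd}, the basic model has no optimum if $D<0$, so a net consumer needs a price cap. If $\ell\le0\le u$, Theorem~\ref{thm:sweep} handles time-varying caps and floors for $n$ prosumers in $O(nK\log K)$ operations. By \eqref{formula}, at every step where no bound is active, the optimal price is $(p_k+c_k)/2$ plus a constant that is common to all such steps.

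\emph{Storage.} Suppose that the flexibility of the prosumer is a single lossless store, or a deferrable load with deadlines, and that zero trade is within the power limits at every step. Then $w=1$ and $\tau=0$, and Theorem~\ref{thm:main} uses $O(K^3)$ convex programs, which can be solved in parallel. Self-discharge leads to bounds on sums $\sum_{j\le k}\nu_jy_j$ with weights $\nu_j>0$. The variables $\nu_jy_j$ and $x_j/\nu_j$ bring this back to our form, with the same $w$ and $\tau$. A final state that is only bounded is covered as well. Add a slack step with $q_k=c_k=p_k=\xl_k=\xu_k=0$ and wide bounds, and fix the new total at zero.

\emph{Forced exports.} The inequality $\ell_k>0$ means that generation exceeds the largest possible demand, as may happen at a solar peak. In \cite{ssc} this is ruled out by asking prosumers to declare large upper bounds on their demand. Theorem~\ref{thm:main} works with the true bounds. In the basic model there are no exits and $\lamu_k=+\infty$, so it is enough to take the best of at most $2^\tau(K+1)$ convex programs. If $\tau$ is too large for this, Theorem~\ref{thm:apx} still applies.

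\section{Conclusions}\label{sec:con}
The three hypotheses \eqref{hyp} play different roles. The conditions $u\ge0$ and $u>r$ can be dropped while keeping a near-linear algorithm, whereas dropping $\ell\le0$ makes the problem NP-hard. Without any of them, and with price bounds and laminar energy constraints added, a global optimum can still be assembled from convex programs. Their number is exponential only in the number of forced steps and in the width, and under ETH no exact method avoids either dependence.

Our arguments use the independence of the prosumers. Network limits or a tariff shared by several prosumers would couple their problems, and we leave these extensions open.

\end{document}
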